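# Exact Variable Selection without Weak Dependence: Exogenous Covariates and Errors with an Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for variable selection in large time series regressions deteriorate as the data become more persistent, and selection by least squares can fail altogether. We show that this loss is avoidable. The errors may be any stationary Gaussian process, or any square-summable filter of sub-Gaussian martingale differences, with a known bound $\sigma$ on their scale. The $n$ covariates are independent of the errors. They may be nonstationary and share strong factors, provided that each of the $k$ signals has an unpredictable component of its own, and that some unknown common filter of bounded gain leaves them with bounded mean squares. Once the sample size $T$ exceeds a multiple of $k^2\ln n$, a polynomial-time procedure that tests one covariate at a time recovers the true model whenever the nonzero coefficients exceed a multiple of $\sigma\sqrt{\ln n/T}$. This is the optimal order for independent data, and the constants do not depend on the error spectrum. If all combinations of the covariates are unpredictable, a search over models attains the same order with $T$ proportional to $k\ln n$. The method rests on the fact that an unpredictable series is strongly correlated with an instrument whose periodogram is bounded.

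## 1 Introduction

Choosing a few regressors from a large set of candidates is a routine task in econometrics. It is hazardous with time series, because independent persistent series can appear closely related (Granger and Newbold, 1974). In a large dataset, some candidate is likely to have its variation at the same frequencies as the regression error.

The literature on penalised regression deals with this by restricting persistence. The Lasso bounds of Basu and Michailidis (2015) involve the suprema of the spectral densities. Those of Wu and Wu (2016) and Adamek, Smeekes, and Wilms (2023) involve measures of weak dependence. Mei and Shi (2024) and Chen, Liao, Mei, and Shi (2026) allow integrated regressors, with short-memory errors.

As an alternative, Chudik, Kapetanios, and Pesaran (2016, 2018), hereafter CKP, introduced the One Covariate at a Time Multiple Testing (OCMT) procedure. Their main results assume martingale difference covariates and errors, limit the number of covariates correlated with the signals, and deliver a superset of the true model. Kapetanios, Sarafidis, and Ventouri (2026) obtain exact recovery for a stepwise variant under mixing and dominance conditions. The working paper of CKP lists serial correlation as a topic for further research, and its Table 8 shows why. In one design, an autoregressive coefficient of 0.9 raises the relative estimation error from 2.6 to 35.5.

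For a fixed number of regressors, Robinson and Hidalgo (1997) obtain $\sqrt T$-consistency under long memory with weights that vanish at known spectral poles. Pötscher and Preinerstorfer (2018) study the size of tests over all spectra. Neither paper shows whether reliable selection is possible when nothing is known about the error spectrum.

The present paper shows that it is, at the cost of a constant factor. Throughout, covariates and errors are independent, as in CKP, and a bound $\sigma$ on the scale of the errors is available. There are three main results.

1. **Exact selection in polynomial time (Theorem 3).** Let the errors be stationary Gaussian or sub-Gaussian linear, with any spectrum. Let each signal have an unpredictable component of its own, and let the covariates have bounded mean squares after an unknown filter of bounded gain. If $T\gtrsim k^2\ln n$, an instrumented version of OCMT selects exactly the signals whenever their coefficients are $\gtrsim\sigma\sqrt{\ln n/T}$. Any number of covariates may be correlated with the signals.

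2. **Sample size linear in $k$ (Theorem 4).** If all combinations of covariates are unpredictable, a search over models attains the same order when $T\gtrsim k\ln n$. The size of the covariates then matters only through its logarithm.

3. **Errors of arbitrary form (Theorem 6).** If, in addition, the linear process assumption is placed on the covariates after a known filter, the errors may be any sequence with bounded mean square. A convex estimator then attains the Euclidean rate $\sigma\sqrt{k\ln n/T}$ when $T\gtrsim k\ln n$.

To our knowledge, these are the first selection and estimation results that attain the independent-data rates uniformly over all error spectra while also allowing persistent covariates. Unlike several of the papers above, we do not cover predetermined regressors or establish super-consistency.

Several tools are borrowed. Instruments nearly orthogonal to the other covariates appear in Zhang and Zhang (2014) and Javanmard and Montanari (2014). Our stagewise argument adapts the verifiable contrast matrices of Juditsky and Nemirovski (2011). The seminorm we use is essentially the atomic norm of line spectral estimation (Bhaskar, Tang, and Recht, 2013). Theorem 6 follows d'Orsi, Novikov, and Steurer (2021) in combining a robust loss with a well-spread design. The new element is the proof that *unpredictability in time forces the covariates to be spread over frequencies*, uniformly enough to give every signal an instrument with a bounded periodogram.

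Section 2 sets up the problem and Section 3 describes the procedure and the assumptions. Section 4 gives the results and Section 5 concludes. Longer proofs and all lemmas are in the Appendix.

## 2 The Variable Selection Problem

The data generating process is

$$y_t=a+\sum_{i=1}^n\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}$$

The set of signals $S=\{i:\beta_i\ne0\}$ has $k\ge1$ elements, and $\beta_{\min}=\min_{i\in S}|\beta_i|$. Following CKP, a covariate outside $S$ that is correlated with the target is called a pseudo-signal. Our aim is to recover $S$ itself. We assume throughout that $n\ge2$ and $T\ge64\ln(2n)$.

**Example 1** Let $y_t=\beta_1x_{1t}+u_t$, where

$$x_{1t}=\varepsilon_{1t},\qquad x_{2t}=\varepsilon_{2t}+\xi(-1)^t,\qquad u_t=\varepsilon_{0t}+\zeta(-1)^t,$$

and $\xi$, $\zeta$ and the $\varepsilon_{it}$ are independent $N(0,1)$. The covariate $x_2$ is independent of $y$, yet their sample covariance tends to $\xi\zeta\neq0$. Its conventional $t$-ratio grows like $\sqrt T$, so OCMT selects it with probability tending to one. Its least squares coefficient tends to $\xi\zeta/(1+\xi^2)$, as does its Lasso coefficient under any vanishing penalty. This process satisfies all the assumptions below.

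To locate the difficulty, write $\hat z(\omega)=\sum_tz_te^{\iota t\omega}$ for a real vector $z$, where $\iota^2=-1$, and let $\|\hat z\|_\infty=\max_\omega|\hat z(\omega)|$. If $u$ is stationary with variance $\sigma^2$ and spectral measure $F$, then

$$\operatorname{Var}(z'u)=\int|\hat z|^2\,dF\le\sigma^2\|\hat z\|_\infty^2. \tag{2}$$

Least squares takes $z$ proportional to $x_i$, and is exposed to every peak in the periodogram of $x_i$. We take $z$ from the compact convex set

$$\mathcal K=\Big\{z\in\mathbb R^T:\ \sum_tz_t=0,\ \|\hat z\|_\infty\le1\Big\},\qquad\text{and write}\quad\Lambda(v)=\max_{z\in\mathcal K}z'v.$$

By Parseval's identity, the seminorm $\Lambda$ satisfies $\Lambda(v)\le\|v\|$. For a sinusoid of unit amplitude it is at most one. The question is whether it is of order $\sqrt T$ for the relevant combinations of covariates.

**Notation**

$X=(x_1,\dots,x_n)$ is the $T\times n$ matrix of covariates, and $X_A$ contains the columns indexed by $A$. The Euclidean, $L_1$ and maximum norms of a vector are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The $i$th unit vector is $e_i$, and $\delta_{-i}=\delta-\delta_ie_i$. $B$ is the lag operator and $\Phi$ is the standard normal distribution function. $C$ denotes a sufficiently large absolute constant, and $\kappa=2^{-15}$. Constants have not been optimised.

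## 3 An Instrumented Multiple Testing Approach

Fix a nominal size $p\in(0,1)$ and a tolerance $\lambda>0$, and set $c=\sqrt{2\ln(2n/p)}$. For each covariate, the instrument $z_i$ is the solution of least norm to

$$d_i=\max\big\{z'x_i:\ z\in\mathcal K,\ \ |z'x_l|\le\lambda\ \text{ for all }l\ne i\big\}. \tag{3}$$

We call $d_i\ge0$ the *strength* of covariate $i$. The instruments do not depend on $y$. Starting from $A=\emptyset$, each stage has three steps.

1. Compute the instrumental variables estimate $b_A=(Z_A'X_A)^{-1}Z_A'y$, where $Z_A=(z_i)_{i\in A}$, and set $b_i=0$ for $i\notin A$. Stop if the matrix is singular.
2. Compute $t_i=z_i'(y-Xb)/\sigma$ for every $i$, and $t^*=\max_i|t_i|$.
3. If $t^*\le2c$, stop. Otherwise add to $A$ every $i$ with $|t_i|>(4c+t^*)/3$.

The final values of $A$ and $b$ are denoted by $\hat S$ and $\tilde\beta$.

**Remark 1** Problem (3) is convex, and a linear program suffices. Replace $\|\hat z\|_\infty\le1$ by $|\operatorname{Re}\hat z|\le1/3$ and $|\operatorname{Im}\hat z|\le1/3$ at $8T$ equally spaced frequencies. Bernstein's inequality for trigonometric polynomials then gives $\|\hat z\|_\infty\le(\sqrt2/3)/(1-\pi/8)<1$, and $z_i/3$ remains feasible. Theorem 1 holds for any feasible instruments that depend only on $X$, with $d_i=z_i'x_i\ge0$. Hence only the constants in Theorems 2 and 3 change, and the procedure runs in polynomial time.

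Two definitions are needed. A random vector $w$ belongs to the class $\mathcal G(\sigma)$ if

$$E\exp(z'w)\le\exp\big(\sigma^2\|\hat z\|_\infty^2/2\big)\qquad\text{for all real }z. \tag{4}$$

A series $v_1,\dots,v_T$ is *$\rho$-unpredictable* if, for each $t$, the conditional distribution of $v_t$ given $v_1,\dots,v_{t-1}$ almost surely gives mass at most $1/2$ to every open interval of length $2\rho$.

**Assumption 1** The error vector $u$ is independent of $X$ and belongs to $\mathcal G(\sigma)$.

**Assumption 2** For some $\rho>0$, one of the following holds, as specified in each theorem.

(a) For every $i\in S$ and every $\delta\in\mathbb R^n$ with $\delta_i=1$, the series $X\delta$ is $\rho$-unpredictable.

(b) For every $\delta\ne0$, the series $X\delta$ is $\rho\|\delta\|$-unpredictable.

**Assumption 3** There is a nonrandom lag polynomial $\phi(B)=1+\phi_1B+\dots+\phi_qB^q$ with $q\le T/2$, $\phi(1)=0$, and $|\phi|\le G$ on the unit circle, for which the following holds. Let $N=T-q$ and $(Dv)_r=\phi(B)v_{q+r}$ for $r=1,\dots,N$. Then $\max_i\|Dx_i\|^2\le M^2N$ with probability at least $1-\pi_0$.

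**Remark 2** By Lemma 1, Assumption 1 covers every centred stationary Gaussian process with variance at most $\sigma^2$, and every square-summable filter of conditionally sub-Gaussian martingale differences. Long memory and any number of spectral poles or atoms, at unknown frequencies, are allowed. Neither mixing nor ergodicity is required.

**Remark 3** Assumption 2(b) implies 2(a). Both hold if the covariate vector at date $t$ is $m_t+\varepsilon_t$, where $m_t$ is arbitrary and $\varepsilon_t\sim N(0,4\rho^2I)$ is independent of $m_t$ and of the past. This includes every stationary Gaussian process whose innovation covariance is at least $4\rho^2I$, and it allows persistent factors common to all covariates. Under 2(a), the covariates outside $S$ may be perfectly collinear among themselves.

**Remark 4** The procedure does not use $\phi$. With $\phi=1-B$, Assumption 3 accommodates mixtures of stationary, nearly integrated, integrated, cointegrated and linearly trending covariates. Other choices accommodate $I(2)$ variables and seasonal unit roots. If every $Dx_i$ belongs to $\mathcal G(M_0)$, Jensen's inequality gives $E\exp\{\|Dx_i\|^2/(4M_0^2N)\}\le\sqrt2$, so $M=2M_0\sqrt{\ln(2n/\pi_0)}$ is always admissible. If the errors have a unit root, all the data can be differenced first. Differencing preserves Assumption 2.

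## 4 Theoretical Results

The key result is Lemma 3. It implies that a $\rho$-unpredictable series has $\Lambda(v)\gtrsim\rho\sqrt T$, except with probability exponentially small in $T$. For a stationary series, the Kolmogorov–Szegő formula suggests why: the innovation variance is proportional to the geometric mean of the spectral density, so the spectrum cannot be small at most frequencies. Lemma 3 is a finite sample counterpart that needs no stationarity.

### 4.1 True and false positives for a given design

**Theorem 1** *Consider (1) under Assumption 1, and condition on any $X$ for which*

$$\lambda\sum_{l\in S}d_l^{-1}\le1/4. \tag{5}$$

*With probability at least $1-p$, all of the following hold.*

*(i) $\hat S\subseteq S$, and at most $k$ stages add covariates.*

*(ii) $|\tilde\beta_i-\beta_i|\le4\sigma c/d_i$ for every $i\in S$. In particular, every signal with $|\beta_i|>4\sigma c/d_i$ is selected.*

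*(iii) For every $i$ with $d_i>0$, the interval $\tilde\beta_i+\sigma(t_i\pm2c)/d_i$, computed at the last stage, contains $\beta_i$.*

**Proof.** Given $X$, the instruments are fixed elements of $\mathcal K$. By (4), the event $\max_i|z_i'u|\le\sigma c$ has probability at least $1-2ne^{-c^2/2}=1-p$. We work on this event and show by induction that $A\subseteq S$.

Suppose $A\subseteq S$. The matrix $Z_A'X_A\operatorname{diag}(d_l^{-1})$ has unit diagonal, and by (5) its off-diagonal absolute row sums are at most $1/4$. It is therefore invertible. Put $\eta_l=d_l(\beta_l-b_l)/\sigma$, and note that $\beta_l-b_l=0$ outside $S$. The instruments annihilate the intercept, so

$$t_i=\eta_i+\sum_{l\in S\setminus\{i\}}\frac{z_i'x_l}{d_l}\,\eta_l+\frac{z_i'u}{\sigma}.$$

Hence $|t_i-\eta_i|\le c+\|\eta\|_\infty/4$ for every $i$. It follows that

$$\|\eta\|_\infty\le\tfrac43(t^*+c),\qquad\max_i|t_i-\eta_i|\le(4c+t^*)/3. \tag{6}$$

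Any covariate added at this stage thus has $\eta_i\ne0$ and is a signal. If $t^*>2c$, the covariate attaining $t^*$ is added, and it is new because $t_i=0$ on $A$. This proves (i). At the last stage $t^*\le2c$, and (6) gives (ii) and (iii). ∎

**Remark 5** Given an upper bound $K$ on $k$, a sufficient condition for (5) can be checked from the data by summing over the $K$ smallest strengths. The proof is pathwise, so $\sigma$ may be replaced by any statistic that exceeds it. If $k$ is known and every signal exceeds the bound in (ii), then $\sigma$ is not needed: adding the covariate with the largest $|t_i|$ at each of $k$ stages yields $S$.

**Remark 6** The proof uses (4) only through $\Pr(|z'u|>\sigma c)\le p/n$ for $z\in\mathcal K$. For stationary Gaussian errors with variance at most $\sigma^2$, one may use the critical value $c=\Phi^{-1}(1-p/2n)$ of CKP. Heavier tails are also covered. Suppose $u_t=\sum_ja_j\varepsilon_{t-j}$ with $\sum_j a_j^2\le\sigma^2$, where the $\varepsilon_t$ are martingale differences with $(E|\varepsilon_t|^r)^{1/r}\le\mu_r$ for some $r>2$. The inequality of Rio (2009) bounds the $L_r$ norm of $\sum_s\alpha_s\varepsilon_s$ by $\sqrt{r-1}\,\mu_r\|\alpha\|$. Hence $c=\sqrt r\,\mu_r(n/p)^{1/r}$ is valid. Under the exponential tails assumed by CKP, taking $r=2+\ln(n/p)$ makes $c$ a power of $\ln n$.

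### 4.2 The strength of the instruments

**Theorem 2** *Suppose that Assumptions 2(a) and 3 hold and that $\lambda\ge6M\sqrt{\ln(2n)}$. With probability at least $1-\pi_0-ke^{-T/64}$,*

$$\min_{i\in S}d_i\ \ge\ d_0:=\frac{\kappa\rho\sqrt T}{4G}. \tag{7}$$

**Proof.** See Appendix A.1.1. ∎

### 4.3 The probability of choosing the true model

**Theorem 3** *Consider (1) under Assumptions 1, 2(a) and 3. Let $\lambda=6M\sqrt{\ln(2n)}$, and suppose that*

$$T\ge C\,(GM/\rho)^2\,k^2\ln(2n).$$

*With probability at least $1-p-\pi_0-ke^{-T/64}$, we have $\hat S\subseteq S$ and*

$$\|\tilde\beta-\beta\|_\infty\le\frac{16G}{\kappa}\,\frac\sigma\rho\,\sqrt{\frac{2\ln(2n/p)}{T}}. \tag{8}$$

*If $\beta_{\min}$ exceeds the right side of (8), then $\hat S=S$ on the same event.*

**Proof.** On the event (7), the left side of (5) is at most $k\lambda/d_0$, which is at most $1/4$ by the condition on $T$. Apply Theorem 1, noting that the right side of (8) equals $4\sigma c/d_0$. ∎

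**Remark 7** The order in (8) cannot be improved. Take $k=1$, independent $N(0,1)$ covariates, independent $N(0,\sigma^2)$ errors, and a coefficient $\theta$ at a uniformly chosen position. By Fano's inequality, every selection rule errs with probability at least $1-\{T\theta^2/(2\sigma^2)+\ln2\}/\ln n$. Thus, for fixed $\rho$, $G$ and $M$, the worst pattern of serial correlation costs at most a constant factor relative to independent data.

**Remark 8** Under Assumption 2(a), the factor $k^2$ may be unavoidable in polynomial time even for independent data. Let the target and covariates be jointly Gaussian with precision matrix $I+ww'$, where $w\in\{0,\pm1\}^{n+1}$ has $k+1$ nonzero entries, one of which corresponds to $y$. Then $\beta_{\min}=1/2$, and $\rho$, $G$, $M$ and $\sigma$ are absolute constants. Detecting such a sparse negative spike from far fewer than $k^2$ observations is conjectured to be intractable (Kelner, Koehler, Meka, and Rohatgi, 2024).

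### 4.4 Allowing for more signals

The factor $k^2$ can be removed by testing groups of covariates. For disjoint sets $A$ and $J\neq\emptyset$, and signs $s\in\{\pm1\}^J$, let $z(A,J,s)$ be the least norm maximiser of $\min_{i\in J}s_iz'x_i$ over $z\in\mathcal K$ with $X_A'z=0$. Put $\bar c=\sqrt{2\ln(16n^2/p)}$. Call the model $A$ *accepted* if

$$|z(A,J,s)'y|\le\sigma\bar c\sqrt{|J|}\qquad\text{for all }J\text{ and }s.$$

**Theorem 4** *Consider (1) under Assumptions 1, 2(b) and 3, and suppose that*

$$T\ge Ck\ln\{2n(1+M/\rho)\},\qquad\beta_{\min}\ge CG\,\frac\sigma\rho\sqrt{\frac{\ln(2n/p)}T}.$$

*With probability at least $1-p-\pi_0-e^{-T/64}$, $S$ is the unique accepted model of smallest size.*

**Proof.** See Appendix A.1.2. ∎

The search is not polynomial in $k$. In return, $M$ enters only through its logarithm, so the covariates may grow at any polynomial rate, each in its own way.

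### 4.5 The necessity of strong instruments

The next result shows, design by design, that a small strength $d_i$ reflects a real lack of information.

**Theorem 5** *Let $X$ be nonrandom with $\max_l\|x_l\|\le M\sqrt T$, and fix $i$ and $\lambda>0$. There are a vector $\delta$ with $\delta_i=1$ and at most $1+\lceil M^2T/\lambda^2\rceil$ nonzero entries, and a stationary Gaussian error process with variance $\sigma^2$, with the following property. For every $\theta>0$, any test of $\beta=0$ against $\beta=\theta\delta$ in (1), with unrestricted intercept, has worst-case error probabilities summing to at least $2\Phi\{-\theta d_i/(2\sigma)\}$. This holds even if the error spectrum is known.*

**Proof.** See Appendix A.1.3. ∎

Among models of this size, no method can resolve $\beta_i$ more finely than $\sigma/d_i$ in order. Under (5), Theorem 1 attains that resolution up to the multiple testing factor $c$.

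### 4.6 Allowing for errors of arbitrary form

The roles of the errors and the covariates can be exchanged. Let $H$ be the symmetric orthogonal $N\times N$ Hartley matrix and $\tau$ the triangular taper,

$$H_{jr}=\frac{\cos(2\pi jr/N)+\sin(2\pi jr/N)}{\sqrt N},\qquad\tau_r=1-\frac{|r-m|}{m},\qquad m=\Big\lfloor\frac{N+1}2\Big\rfloor.$$

Define

$$Q=H\operatorname{diag}(\tau)D. \tag{9}$$

Spectral peaks of $u$ appear as outliers in $Qu$, which suggests a robust regression in the frequency domain. With $\psi(x)=|x|-\ln(1+|x|)$, let $\check\beta$ minimise the convex function

$$\sigma\sum_{j=1}^N\psi\big(\{Q(y-Xb)\}_j/\sigma\big)+\ell\|b\|_1.$$

**Theorem 6** *Consider (1) under Assumptions 2(b) and 3, with $\phi$ known, and suppose that $Dx_i\in\mathcal G(M_0)$ for each $i$. Let $u$ be any vector independent of $X$ with $\Pr(\|Du\|^2>\sigma^2N)\le\pi_1$. Set $\ell=2M_0c\sqrt{2N}$, and suppose that $T\ge Ck(M^2+M_0^2)\rho^{-2}\ln(2n/p)$. With probability at least $1-p-\pi_0-\pi_1-e^{-T/64}$,*

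$$\|\check\beta-\beta\|\le C\,\frac{\sigma M_0}{\rho^2}\sqrt{\frac{k\ln(2n/p)}T}. \tag{10}$$

**Proof.** See Appendix A.1.4. ∎

This is the rate of the Lasso for independent data. In contrast to the bounds of Basu and Michailidis (2015), it involves neither the supremum nor the infimum of any spectral density. Thresholding $\check\beta$ at the right side of (10) recovers $S$ when $\beta_{\min}$ exceeds twice that value, which is the optimal order for fixed $k$.

## 5 Conclusion

Weak dependence is not needed for variable selection at the independent-data rate. With exogenous covariates of moderate growth and sub-Gaussian linear errors, it suffices that each signal brings some news of its own in each period. Testing one covariate at a time, with instruments whose periodograms are bounded, then excludes spurious regressors and pseudo-signals alike.

Several questions remain. The procedure needs a bound on the scale of the errors. The constants in our proofs are large, and we have not studied small sample performance by simulation. We also do not know whether the conclusion of Theorem 4 can be reached in polynomial time when $M$ is bounded.

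## A Appendix

### A.1 Proof of theorems

We use the minimax theorem of Sion (1958) in the following form. For a continuous function that is concave in one argument and convex in the other, on convex sets one of which is compact, the supremum and the infimum may be interchanged.

The infimum of $z'X\delta+\lambda\|\delta_{-i}\|_1$ over $\{\delta:\delta_i=1\}$ equals $z'x_i$ if $|z'x_l|\le\lambda$ for all $l\ne i$, and $-\infty$ otherwise. Maximising over $\mathcal K$ and interchanging gives

$$d_i=\min_{\delta:\,\delta_i=1}\big\{\Lambda(X\delta)+\lambda\|\delta_{-i}\|_1\big\}. \tag{A.1}$$

The minimum is attained because $\lambda>0$.

Put $s_0=\lfloor N/\{32\ln(2n)\}\rfloor$. Since $N\ge T/2\ge32\ln(2n)$,

$$s_0\ge\frac N{64\ln(2n)},\qquad(2n)^{s_0}\le e^{N/32}. \tag{A.2}$$

#### A.1.1 Proof of Theorem 2

Fix $i\in S$ and let $R=d_0/\lambda$. Let $\mathcal N_i$ be the nonrandom set of vectors

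$$e_i+\frac R{s_0}\sum_{r=1}^{s_0}\xi_r,\qquad\xi_r\in\{0\}\cup\{\pm e_l:l\ne i\}.$$

It has at most $(2n)^{s_0}$ elements, each with $i$th entry equal to one. By Assumption 2(a), Lemma 3 with unit weights, and (A.2), with probability at least $1-e^{-N/32}$,

$$\|QX\delta^\circ\|_1\ge\kappa\rho N\qquad\text{for all }\delta^\circ\in\mathcal N_i. \tag{A.3}$$

Fix an $X$ that satisfies (A.3) and the bound in Assumption 3, and take any $\delta$ with $\delta_i=1$. We show that the objective in (A.1) is at least $d_0$. This is immediate if $\|\delta_{-i}\|_1\ge R$.

Otherwise, Lemma 4 applied to $\delta_{-i}$ gives a random element $\delta^\circ$ of $\mathcal N_i$ with $E\|DX(\delta^\circ-\delta)\|\le RM\sqrt{N/s_0}$. By the triangle inequality, (A.3) and Lemma 2,

$$\|QX\delta\|_1\ge\kappa\rho N-NRM/\sqrt{s_0}.$$

The average of $\phi$ over the unit circle is one, so $G\ge1$ and $d_0\le\kappa\rho\sqrt N/(2\sqrt2)$. Using (A.2) and the lower bound on $\lambda$,

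$$\frac{RM}{\sqrt{s_0}}\le\frac{\kappa\rho\sqrt N}{2\sqrt2}\cdot\frac1{6\sqrt{\ln(2n)}}\cdot\frac{8\sqrt{\ln(2n)}}{\sqrt N}<\frac{\kappa\rho}2.$$

Hence $\|QX\delta\|_1\ge\kappa\rho N/2$. Lemma 2 now gives $\Lambda(X\delta)\ge\kappa\rho N/(2G\sqrt{2N})\ge d_0$. A union bound over $i\in S$, with $N\ge T/2$, completes the proof. ∎

#### A.1.2 Proof of Theorem 4

*The design.* Let $\epsilon=\min\{1,\kappa\rho/(2M\sqrt{2k})\}$. For each support of size $\min(2k,n)$, take an $\epsilon$-net of the corresponding unit sphere with at most $(3/\epsilon)^{2k}$ points. By the condition on $T$, there are at most $(3n/\epsilon)^{2k}\le e^{N/32}$ points in total. By Lemma 3, with probability at least $1-e^{-N/32}$ all of them satisfy $\|QX\delta^\circ\|_1\ge\kappa\rho N$.

Under the bound in Assumption 3, moving to the nearest net point with the same support changes $\|QX\delta\|_1$ by at most $NM\sqrt{2k}\,\epsilon\le\kappa\rho N/2$. By Lemma 2 and homogeneity,

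$$\Lambda(X\delta)\ge d_0\|\delta\|\qquad\text{for all }\delta\text{ with at most }2k\text{ nonzero entries}. \tag{A.4}$$

*The errors.* Condition on $X$. For each $h\ge1$, consider two families of instruments. The first consists of all $z(S,J,s)$ with $|J|=h$, and has at most $(2n)^h$ members. The second consists of

$$z^A=z\big(A,\ S\setminus A,\ \operatorname{sign}\beta_{S\setminus A}\big),\qquad|A|\le k,\quad|S\setminus A|=h.$$

Such an $A$ has $|A\setminus S|\le h$, so this family has at most $k^h(n+1)^h\le(2n^2)^h$ members. By (4), the probability that $|z'u|>\sigma\bar c\sqrt h$ for some $h$ and some member is at most

$$4\sum_{h\ge1}\big(2n^2e^{-\bar c^2/2}\big)^h=4\sum_{h\ge1}(p/8)^h\le p.$$

We work outside this event.

*Selection.* Since $z(S,J,s)'y=z(S,J,s)'u$, the model $S$ is accepted. Now take $A\ne S$ with $|A|\le k$. Put $J=S\setminus A$, $h=|J|\ge1$ and $s=\operatorname{sign}\beta_J$. Let $\alpha$ range over probability vectors on $J$ and $\gamma$ over $\mathbb R^A$. The minimax theorem and (A.4) give

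$$\min_{i\in J}s_i\,x_i'z^A=\inf_{\alpha,\gamma}\Lambda\Big(\sum_{i\in J}\alpha_is_ix_i+X_A\gamma\Big)\ge d_0\inf_\alpha\|\alpha\|=\frac{d_0}{\sqrt h}.$$

Therefore $y'z^A\ge\sqrt h\,(d_0\beta_{\min}-\sigma\bar c)$. The condition on $\beta_{\min}$ ensures $d_0\beta_{\min}>2\sigma\bar c$, so $A$ is not accepted. ∎

#### A.1.3 Proof of Theorem 5

Let $\delta^*$ attain (A.1). If $\delta^*_{-i}=0$, take $\delta=\delta^*$. Otherwise apply Lemma 4 to $\delta^*_{-i}$, with $R=\|\delta_{-i}^*\|_1$ and $s=\lceil M^2T/\lambda^2\rceil$, and add $e_i$ to the result to obtain $\delta^\circ$. Since $\Lambda(v)\le\|v\|$,

$$E\Lambda(X\delta^\circ)\le\Lambda(X\delta^*)+RM\sqrt{T/s}\le d_i.$$

In either case there is a $\delta$ with $\delta_i=1$, the stated sparsity, and $L:=\Lambda(X\delta)\le d_i$. If $L=0$, then $X\delta$ is constant and the two hypotheses coincide. So suppose $L>0$.

The real-linear functional $\hat z\mapsto z'X\delta$, defined for $z$ with $\sum_t z_t=0$, has norm $L$ with respect to $\|\cdot\|_\infty$. By the Hahn–Banach and Riesz theorems, it equals $\operatorname{Re}\int\hat z\,d\nu$ for a complex measure $\nu$ of total variation $L$. Hence the vector with entries $v_t=\operatorname{Re}\int e^{\iota t\omega}d\nu$ differs from $X\delta$ by a constant.

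Let $F=|\nu|/L$ and $\Gamma_{tr}=\int\cos\{(t-r)\omega\}\,dF$. Then $u\sim N(0,\sigma^2\Gamma)$ is a segment of a stationary process with variance $\sigma^2$. By the Cauchy–Schwarz inequality, for every $z\in\mathbb R^T$,

$$|z'v|\le L\Big(\int|\hat z|^2dF\Big)^{1/2}=L\,(z'\Gamma z)^{1/2}.$$

Thus $v=\Gamma^{1/2}g$ for some $g$ with $\|g\|\le L$. With suitable intercepts, the two hypotheses give $y=\Gamma^{1/2}\sigma\varepsilon$ and $y=\Gamma^{1/2}(\sigma\varepsilon+\theta g)$, where $\varepsilon\sim N(0,I)$. By the Neyman–Pearson lemma, the error probabilities sum to at least $2\Phi\{-\theta\|g\|/(2\sigma)\}$, and $\|g\|\le d_i$. ∎

#### A.1.4 Proof of Theorem 6

Condition on a $u$ with $\|Du\|^2\le\sigma^2N$, and define

$$\chi_j=(Qu)_j/\sigma,\qquad g_j=\psi'(\chi_j),\qquad w_j=\frac1{1+|\chi_j|},\qquad W(\delta)=\sum_jw_j|(QX\delta)_j|.$$

Then $|g_j|\le1$, $w_j\le1$, and $\sum_jw_j^{-1}=N+\|Qu\|_1/\sigma\le2N$ by Lemma 2.

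*The gradient.* We have $g'Qx_i=f'Dx_i$ with $f=\operatorname{diag}(\tau)Hg$, and $\|\hat f\|_\infty\le\sqrt{2N}$ by Lemma 2. By (4), $\max_i|g'Qx_i|\le\ell/2$ with probability at least $1-p$.

*The design.* Consider the at most $(2n)^{s_0}$ averages $\delta^\circ$ of $s_0$ signed unit vectors. By Lemma 3 and (A.2), with probability at least $1-e^{-N/32}$ all of them satisfy $W(\delta^\circ)\ge\kappa\rho N\|\delta^\circ\|$. For $\|\delta\|_1=1$, apply Lemma 4 with $R=1$ and note that $E\|\delta^\circ\|\ge\|\delta\|$. Under the bound in Assumption 3, homogeneity and (A.2) then give

$$W(\delta)\ge\kappa\rho N\|\delta\|-8M\sqrt{N\ln(2n)}\,\|\delta\|_1\qquad\text{for all }\delta. \tag{A.5}$$

*The curvature.* Since $\psi''(x)=(1+|x|)^{-2}$,

$$\psi(x+h)-\psi(x)-\psi'(x)h\ge\int_0^{|h|}\frac{|h|-r}{(1+|x|+r)^2}\,dr=\psi\Big(\frac{|h|}{1+|x|}\Big).$$

Put $\delta=\beta-\check\beta$, and note that $Q$ annihilates constants. By the last display and Jensen's inequality, the unpenalised loss at $\check\beta$ exceeds that at $\beta$ by at least $g'QX\delta+\sigma N\psi\{W(\delta)/(\sigma N)\}$. By optimality, this excess is at most $\ell(\|\delta_S\|_1-\|\delta_{S^c}\|_1)$. Therefore

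$$0\le\sigma N\psi\Big(\frac{W(\delta)}{\sigma N}\Big)\le\frac{3\ell}2\|\delta_S\|_1-\frac\ell2\|\delta_{S^c}\|_1. \tag{A.6}$$

In particular $\|\delta\|_1\le4\sqrt k\|\delta\|$, so (A.5) and the condition on $T$ give $W(\delta)\ge\kappa\rho N\|\delta\|/2$.

Let $x=\kappa\rho\|\delta\|/(2\sigma)$. As $\psi(x)\ge x^2/\{2(1+x)\}$, (A.6) yields

$$\frac x{1+x}\le\frac{6\ell\sqrt k}{\kappa\rho N}.$$

The right side is at most $1/2$ by the condition on $T$. Thus $x\le12\ell\sqrt k/(\kappa\rho N)$, which implies (10). ∎

### A.2 Lemmas

**Lemma 1** *Any finite segment of either of the following processes belongs to $\mathcal G(\sigma)$.*

*(i) A centred stationary Gaussian process with variance at most $\sigma^2$.*

*(ii) $w_t=\sum_{j\in\mathbb Z}a_j'\varepsilon_{t-j}$, where $\sum_j\|a_j\|^2\le\sigma^2$ and the adapted vectors $\varepsilon_t$ satisfy $E\{\exp(\alpha'\varepsilon_t)\mid\mathcal F_{t-1}\}\le\exp(\|\alpha\|^2/2)$ for all $\alpha$.*

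**Proof.** Part (i) follows from (2). For (ii), write $z'w=\sum_s\alpha_s'\varepsilon_s$ with $\alpha_s=\sum_tz_ta_{t-s}$. Parseval's identity gives $\sum_s\|\alpha_s\|^2\le\|\hat z\|_\infty^2\sum_j\|a_j\|^2$. Iterated conditioning proves (4) for finite partial sums. These converge in mean square, and Fatou's lemma along an almost surely convergent subsequence gives the result. ∎

**Lemma 2** *Let $Q$ be given by (9). If $\|g\|_\infty\le1$ and $f=\operatorname{diag}(\tau)Hg$, then $\|\hat f\|_\infty\le\sqrt{2N}$. Moreover, for every $v\in\mathbb R^T$,*

$$\|Qv\|_1\le G\sqrt{2N}\,\Lambda(v),\qquad\|Qv\|_1\le\sqrt N\,\|Dv\|.$$

**Proof.** The function $|\hat\tau(\omega)|$ is the Fejér kernel $\sum_{|l|<m}(1-|l|/m)e^{\iota l\omega}\ge0$. Let $\omega_j=2\pi j/N$. Since $m\le N$, we have $\sum_{j=1}^N|\hat\tau(\omega\pm\omega_j)|=N$ for every $\omega$. Using $\cos x+\sin x=\{(1-\iota)e^{\iota x}+(1+\iota)e^{-\iota x}\}/2$,

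$$|\hat f(\omega)|\le\frac1{\sqrt{2N}}\sum_{j=1}^N\big\{|\hat\tau(\omega+\omega_j)|+|\hat\tau(\omega-\omega_j)|\big\}=\sqrt{2N}.$$

The vector $z=Q'g=D'f$ has $\hat z(\omega)=e^{\iota q\omega}\phi(e^{-\iota\omega})\hat f(\omega)$. Thus $\hat z(0)=0$ and $z/(G\sqrt{2N})\in\mathcal K$. Taking $g=\operatorname{sign}(Qv)$ gives the first displayed inequality. The second holds because $H$ is orthogonal and $0\le\tau_r\le1$. ∎

**Lemma 3** *Let $v$ be $\rho$-unpredictable, and let $w_1,\dots,w_N>0$ be nonrandom with $\sum_jw_j^{-1}\le2N$. Then*

$$\Pr\Big(\sum_{j=1}^Nw_j|(Qv)_j|\le\kappa\rho N\Big)\le e^{-N/16}.$$

**Proof.** By scaling we may take $\rho=1$. We first show that, for every fixed $b\in\mathbb R^N$,

$$\Pr\big(\|Qv-b\|\le\sqrt N/8\big)\le e^{-N/8}. \tag{A.7}$$

By orthogonality, $\|Qv-b\|^2=\sum_r\{\tau_r(Dv)_r-(Hb)_r\}^2$. At least $m\ge N/2$ indices have $\tau_r\ge1/2$. For each of them, $(Dv)_r$ is $v_{q+r}$ plus a function of earlier values. Hence the event $|\tau_r(Dv)_r-(Hb)_r|\ge1/2$ has conditional probability at least $1/2$ given those values.

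Let $Y$ be the number of these events that occur. Iterated conditioning gives

$$Ee^{-Y}\le\{(1+e^{-1})/2\}^{N/2}\le e^{-3N/16}.$$

The event in (A.7) implies $Y\le N/16$, so (A.7) follows from Markov's inequality.

Now suppose that $\sum_jw_j|(Qv)_j|\le\kappa N$. Round each entry of $Qv$ towards zero to a multiple of $1/8$. The result is $\nu/8$, where

$$\nu\in\mathbb Z^N,\qquad\sum_jw_j|\nu_j|\le8\kappa N,\qquad\|Qv-\nu/8\|\le\sqrt N/8.$$

For $x>0$ we have $\sum_{l\in\mathbb Z}e^{-x|l|}=1+2/(e^x-1)\le e^{2/x}$. So, for any $\xi>0$, the number of $\nu\in\mathbb Z^N$ with $\sum_jw_j|\nu_j|\le8\kappa N$ is at most

$$e^{8\kappa\xi N}\prod_{j=1}^N\sum_{l\in\mathbb Z}e^{-\xi w_j|l|}\le\exp\{(8\kappa\xi+4/\xi)N\}.$$

With $\xi=128$ and $\kappa=2^{-15}$, this equals $e^{N/16}$. A union bound using (A.7) completes the proof. ∎

The last lemma is Maurey's sampling argument (see Pisier, 1981).

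**Lemma 4** *Let $\|\delta\|_1\le R$ with $R>0$, and let $s\ge1$ be an integer. Let $\xi_1,\dots,\xi_s$ be independent, each equal to $\operatorname{sign}(\delta_l)e_l$ with probability $|\delta_l|/R$ and to zero with the remaining probability. Then $\delta^\circ=(R/s)\sum_r\xi_r$ has mean $\delta$, and for every fixed matrix $V$ with columns $v_l$,*

$$E\|V(\delta^\circ-\delta)\|\le R\max_l\|v_l\|/\sqrt s.$$

**Proof.** The mean is immediate. By independence, $E\|V(\delta^\circ-\delta)\|^2\le(R^2/s)E\|V\xi_1\|^2\le(R^2/s)\max_l\|v_l\|^2$. ∎
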